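\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\spnewtheorem*{theorem*}{Theorem}{\bfseries}{\itshape}

\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\spred}{\hat{\mathbf{s}}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\topup}{\textsc{Top-Up}}
\newcommand{\ipr}{\textsc{IPR}}

\begin{document}
\title{A Short Proof for Scheduling with Speed Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In scheduling with speed predictions, jobs are packed into bags on the basis of predicted machine speeds, and the bags are assigned to machines once the true speeds are known. Balkanski, Ou, Stein, and Wei obtained a $\min\{\eta^2(1+\alpha),\,2+2/\alpha\}$ approximation of the makespan for every $\alpha\in(0,1)$, where $\eta$ is the prediction error. We prove their theorem with two short lemmas and with the stronger bound $3+1/\alpha$ in place of $2+2/\alpha$. The algorithm repeats a single step: it moves a slice of a very large bag into a bag of below-average size. We also show that the coefficient of $1/\alpha$ in the new bound is optimal.
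\end{abstract}

\section{Introduction}

Jobs must sometimes be grouped before the machines that will process them are known. Stein and Zhong~\cite{SZ} modeled this situation as a two-stage problem with an unknown number of machines. Eberle et al.~\cite{EHMNSS} extended the model to $m$ machines of unknown speeds and gave a $(2-1/m)$-approximation of the makespan. Later work improved the bounds for special job sizes~\cite{MS} and considered total completion time~\cite{BMW}.

Balkanski, Ou, Stein, and Wei~\cite{BOSW} brought this problem into the framework of algorithms with predictions~\cite{LV}. In their problem, \emph{scheduling with speed predictions} (SSP), the first stage has access to estimates of the speeds. Their main theorem gives a ratio of $1+\alpha$ when the estimates are exact (\emph{consistency}) together with a ratio of $2+2/\alpha$ for all estimates (\emph{robustness}). Their algorithm, \ipr, repeatedly merges bags and repacks them with the Longest Processing Time first (LPT) rule. Its analysis takes nine lemmas and is, to our knowledge, the only earlier proof of the theorem. This leads to the following question.

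\begin{center}
\emph{Is there a direct way to make a predicted schedule robust, without repeated repacking?}
\end{center}

\paragraph{Our results.} We show that there is, and that it gives a better guarantee.

\begin{theorem*}[Theorem~\ref{thm:main} restated]
For every $\alpha\in(0,1)$, SSP has a deterministic algorithm with approximation ratio $\min\{\eta^2(1+\alpha),\,3+1/\alpha\}$, where $\eta$ is the prediction error. For every constant $\epsilon\in(0,1)$, polynomial running time costs a further factor of $1+\epsilon$.
\end{theorem*}

Since $3+1/\alpha<2+2/\alpha$ for $\alpha\in(0,1)$, this implies the main result of~\cite{BOSW}. The whole proof is in Section~\ref{sec:alg}. The only outside result it uses is the classical approximation scheme for related machines, which is needed only for the running time.

We add two complements, neither of which is used in that proof.
\begin{itemize}
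\item A lower bound shows that our robustness is within an additive constant of the best possible (Theorem~\ref{thm:lb} and Table~\ref{tab:results}).
\item The formal statement in~\cite[Theorem~2]{BOSW} names \ipr\ as the algorithm. Appendix~\ref{app:ipr} gives a short, self-contained proof of that statement as well.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{|c|c|c|}
\hline
 & Lower bound & Upper bound\\ \hline\hline
Balkanski et al.~\cite{BOSW} & $1/2+1/(2\alpha)-O(1/m)$ & $2+2/\alpha$\\ \hline
This paper & $1/\alpha-\alpha-O(1/m)$ & $3+1/\alpha$\\ \hline
\end{tabular}
\vspace{.2cm}
\caption{Bounds on the best deterministic robustness at consistency $1+\alpha$. The new upper bound is better for all $\alpha\in(0,1)$, and the new lower bound for $\alpha<1/2$.}
\label{tab:results}
\end{table}

\paragraph{Technical overview.} The analysis in~\cite{BOSW} compares each bag with the \emph{smallest} bag, whose size changes during the algorithm and has to be tracked through every repacking. We compare each bag with the \emph{average} bag size $\mu$, which never changes. We also allow each bag to exceed its size limit by one job, which makes LPT unnecessary.

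Starting from a schedule for the predicted speeds, we cut slices of size just above $\mu/\alpha$ from very large bags and add each slice to a bag of size below $\mu$. Such a bag exists because $\mu$ is the average, and it is never touched again. If the predictions are correct, each slice returns to its original machine and brings along at most $\alpha$ times its own size. If they are wrong, the size limit alone guarantees a good schedule.

Several ingredients come from earlier work. From~\cite{BOSW} we take the starting schedule, the idea of sending small bags to the machines of large ones, and the passage from consistency to the $\eta^2$ bound. Placing large jobs as the optimum does and filling the remaining capacity greedily is the method of~\cite[Theorem~3.3]{EHMNSS} and~\cite[Lemma~2]{BOSW}; its averaging step is isolated in~\cite[Theorem~2.1]{MS}. Bounds of the form ``average plus one job'' go back to Graham~\cite{Graham}. Cutting a machine's jobs into blocks of roughly prescribed size is also standard, and is used in~\cite{ABGM} for a different model with predictions. Our contribution is the slicing rule, together with the observation that its size limit suffices for robustness, however small the other bags are.

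\section{Preliminaries}

An instance has $n$ jobs with processing times $\p=(p_1,\dots,p_n)\ge 0$ and $m$ machines with true speeds $\s>0$ and predicted speeds $\spred>0$.\footnote{If some predicted speed is zero, then $\eta=\infty$ and only robustness is claimed; our robustness bound holds for an arbitrary starting schedule. Rescaling $\spred$ before computing $\eta$, as in~\cite{BOSW}, is also harmless, since it preserves the approximation ratio of the starting schedule.} The \emph{size} of a set $B$ of jobs is $p(B)=\sum_{j\in B}p_j$. We write $\pmax(B)$ for the largest processing time in $B$, with $\pmax(\emptyset)=0$. A \emph{schedule} is a partition $A_1,\dots,A_m$ of the jobs. It puts \emph{load} $p(A_i)$ on machine $i$, and its makespan under $\s$ is $\max_i p(A_i)/s_i$. The minimum makespan is $opt(\p,\s)$.

In the \emph{partitioning stage} of SSP, the algorithm sees $\p$ and $\spred$ and divides the jobs into $m$ bags, some of which may be empty. In the \emph{scheduling stage}, it sees $\s$ and assigns each bag as a whole to a machine. Its approximation ratio is the resulting makespan divided by $opt(\p,\s)$. It is \emph{$c$-consistent} if this ratio is at most $c$ whenever $\spred=\s$, and \emph{$\beta$-robust} if the ratio is always at most $\beta$. The \emph{prediction error} is $\eta=\max_i\max\{\hat s_i/s_i,\,s_i/\hat s_i\}$.

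We use the PTAS of Hochbaum and Shmoys~\cite{HS}: for every constant $\delta>0$, there is a deterministic polynomial-time algorithm that, given processing times and speeds, returns a schedule whose makespan is at most $1+\delta$ times the minimum.

\section{Consistency Limits Robustness}
\label{sec:lb}

We first record how much robustness one can hope for.

\begin{theorem}
\label{thm:lb}
Fix $\alpha\in(0,1)$. Every deterministic $(1+\alpha)$-consistent algorithm for SSP has robustness at least $1/\alpha-\alpha-O(1/m)$, even for unit jobs.
\end{theorem}

The instance is a variant of the one in~\cite[Theorem~1]{BOSW}, which has one machine predicted to be fast and $m-1$ predicted to be slow. In our variant, each slow machine has room for about $1/\alpha$ jobs instead of one. The calculation is in Appendix~\ref{app:lb}.

\section{The Algorithm}
\label{sec:alg}

Fix $\alpha\in(0,1)$ and let
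\[
\mu=\frac1m\sum_{j=1}^n p_j, \qquad \lambda=1+\frac1\alpha .
\]
We assume $\mu>0$, since otherwise every schedule is optimal. Call a bag $B$ \emph{light} if $p(B)<\mu$, and \emph{oversized} if $p(B)>\lambda\mu+\pmax(B)$. Algorithm~\ref{alg:topup} tops up light bags with jobs from oversized ones.

\begin{algorithm}[H]
\caption{\topup}
\label{alg:topup}
\begin{algorithmic}[1]
\item[\textbf{Input:}] processing times $\p$, a schedule $A_1,\dots,A_m$, parameter $\alpha$
\State $B_1,\dots,B_m\gets A_1,\dots,A_m$
\State \textbf{while} some bag $B_i$ is oversized \textbf{do}
\State \quad choose a light bag $B_k$
\State \quad move jobs one by one from $B_i$ to $B_k$ until the size moved is at least $\mu/\alpha$
\State \textbf{return} $B_1,\dots,B_m$
\end{algorithmic}
\end{algorithm}

Each iteration is well defined. A light bag exists because $p(B_i)$ exceeds the average $\mu$, and $B_i$ has enough jobs because $p(B_i)>\mu/\alpha$. We call $B_i$ the \emph{donor}, $B_k$ the \emph{receiver}, and the set of moved jobs a \emph{slice}.

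\subsection{Analysis of the algorithm}

\subsubsection{Consistency and robustness.}
The first lemma shows that the bags can nearly reproduce the loads of the input schedule.

\begin{lemma}
\label{lem:cons}
\topup\ stops after at most $m$ iterations. Its bags can be assigned so that every machine $i$ has load at most $(1+\alpha)\,p(A_i)$.
\end{lemma}

\begin{proof}
A slice $S$ satisfies $\mu/\alpha\le p(S)<\mu/\alpha+\pmax(S)$. It is taken from an oversized bag $B_i$ and added to a light bag $B_k$, so
\[
p(B_i\setminus S)>\mu \qquad\text{and}\qquad \mu< p(B_k\cup S)<\lambda\mu+\pmax(S).
\]
Thus a bag that has been modified is never light, and a bag that has received a slice is not oversized either. A receiver therefore takes part in no earlier or later iteration. It follows that there are at most $m$ iterations, that each one starts with $B_k=A_k$ and $B_i\subseteq A_i$, and that the slices are disjoint.

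Assign each receiver to machine $i$, where $B_i$ is its donor, and assign every other bag $B_i$ to machine $i$. Apart from jobs of $A_i$, machine $i$ gets one set $A_k$ for each slice $S\subseteq A_i$, and $p(A_k)<\mu\le\alpha\,p(S)$. Summing over these slices bounds the additional load by $\alpha\,p(A_i)$. \qed
\end{proof}

The second lemma shows that the bags can imitate \emph{any} schedule up to a factor of $\lambda+2=3+1/\alpha$.

\begin{lemma}
\label{lem:rob}
Suppose the jobs are partitioned into bags, none of them oversized. For every schedule $O_1,\dots,O_m$, the bags can be assigned so that every machine $i$ has load at most $(\lambda+2)\,p(O_i)$.
\end{lemma}

\begin{proof}
Give machine $i$ capacity $(\lambda+2)\,p(O_i)$. A bag $B$ with $\pmax(B)\ge\mu$ has size at most $(\lambda+1)\,\pmax(B)$. For each such bag, pick a largest job and put the bag on the machine $i$ for which $O_i$ contains that job. This places load at most $(\lambda+1)\,p(O_i)$ on machine $i$.

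Every other bag has size at most $(\lambda+1)\mu$, and we place these bags one at a time. The total capacity is $(\lambda+2)m\mu$ and the total load never exceeds $m\mu$. Hence some machine always has free capacity at least $(\lambda+1)\mu$, and the next bag fits there. \qed
\end{proof}

\subsubsection{Dependence on the prediction error and running time.}
The main result now follows.

\begin{theorem}
\label{thm:main}
Let $\alpha\in(0,1)$, let $\epsilon\in(0,1)$ be a constant, and let $\delta=\epsilon/3$. In the partitioning stage, apply \topup\ to a $(1+\delta)$-approximate schedule for $\spred$. In the scheduling stage, compute a $(1+\delta)$-approximate assignment of the bags for $\s$. With the PTAS used for both approximations, this deterministic algorithm runs in polynomial time and has approximation ratio at most
\[
(1+\epsilon)\min\{\eta^2(1+\alpha),\;3+1/\alpha\}.
\]
If both are solved exactly, the factor $1+\epsilon$ disappears.
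\end{theorem}

\begin{proof}
Under $\spred$, the assignment of Lemma~\ref{lem:cons} has makespan at most $(1+\alpha)(1+\delta)\,opt(\p,\spred)$. Switching between $\spred$ and $\s$ changes the makespan of every schedule, and hence also the optimum, by a factor of at most $\eta$. Under $\s$, this assignment therefore has makespan at most $\eta^2(1+\alpha)(1+\delta)\,opt(\p,\s)$.

No returned bag is oversized. So Lemma~\ref{lem:rob}, applied to an optimal schedule for $\s$, gives a second assignment, with makespan at most $(3+1/\alpha)\,opt(\p,\s)$.

The scheduling stage comes within a factor $1+\delta$ of the better of these two assignments, and $(1+\delta)^2\le1+\epsilon$. Exact solutions correspond to $\delta=0$. Besides the two calls to the PTAS, the algorithm performs at most $m$ iterations, each with $O(n+m)$ arithmetic operations. \qed
\end{proof}

\appendix

\section{Missing Analysis from Section~\ref{sec:lb}}
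\label{app:lb}

\begin{proof}[of Theorem~\ref{thm:lb}]
Let $k=\lceil1/\alpha\rceil-1\ge1$, so that $\alpha k<1$ and $k/(k+1)\ge1-\alpha$. Take $n=(k+1)m$ unit jobs, with $\hat s_1=m+k$ and $\hat s_i=k$ for $i\ge2$. These speeds are integers with sum $n$, so $opt(\p,\spred)=1$.

The bags of a $(1+\alpha)$-consistent algorithm have an assignment with makespan at most $1+\alpha$ under $\spred$. Suppose it puts $y$ bags, of total size $W$, on machine~$1$. Each of the other $m-y$ bags has at most $k$ jobs, because $(1+\alpha)k<k+1$. Hence
\[
m+ky=n-k(m-y)\le W\le(1+\alpha)(m+k).
\]
In particular, $y\ge1$ and $ky\le\alpha m+(1+\alpha)k$, and some bag has size at least $W/y\ge k+m/y$.

Now let all true speeds be $1$. The optimum is $k+1$, so the ratio is at least
\[
\frac{k}{k+1}\Bigl(1+\frac{m}{ky}\Bigr)\ge(1-\alpha)\Bigl(1+\frac{m}{\alpha m+(1+\alpha)k}\Bigr)=\frac1\alpha-\alpha-O\Bigl(\frac1m\Bigr),
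\]
where the hidden constant depends only on $\alpha$. \qed
\end{proof}

\section{A Short Analysis of IPR}
\label{app:ipr}

This appendix is for readers who want the guarantee for the original algorithm of~\cite{BOSW}. The outline is theirs. The main shortcut is in Step~1, where truncating the processing times replaces a case analysis of singleton bags.

\ipr\ with $\rho=4$ starts from a $(1+\delta)$-approximate schedule $A_1,\dots,A_m$ for $\spred$, of makespan $C$. Machine $i$ initially holds the single bag $A_i$. Let $b$ be the current minimum size of a bag, and let $b^*$ be the current maximum size of a bag with at least two jobs, or $0$ if there is none. While $b^*>4b$, the algorithm \emph{selects} a machine holding a bag that defines $b^*$ and moves a smallest bag to it. It then repacks the jobs on that machine into the same number of bags by LPT: in non-increasing order, each job goes to a currently smallest bag. If the makespan under $\spred$ now exceeds $(1+\alpha)C$, the algorithm undoes this iteration and stops.

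\begin{theorem}[Balkanski et al.~\cite{BOSW}]
For every $\alpha\in(0,1)$ and constant $\epsilon\in(0,1)$, \ipr\ with $\rho=4$ followed by the PTAS, both with accuracy $\delta=\epsilon/3$, runs in polynomial time and has approximation ratio at most $(1+\epsilon)\min\{\eta^2(1+\alpha),\,2+2/\alpha\}$.
\end{theorem}

\begin{proof}
Let $R=2\lambda=2+2/\alpha$. At all times,
\begin{equation}
\label{eq:lpt}
p(B)\le2p(B')\quad\text{for bags $B,B'$ on the same machine with $|B|\ge2$.}
\end{equation}
This holds initially and survives the removal of a bag. It holds after LPT because the last job of $B$ is no larger than its first job and was added when $B$ was a smallest bag.

\smallskip\noindent
\emph{Step 1: $b$ never decreases.}
Suppose the selected machine holds $\ell$ bags. By~\eqref{eq:lpt}, each has size at least $b^*/2>2b$, so the moved bag comes from another machine. Give job $j$ the weight $\min\{p_j,2b\}$. The $\ell$ bags and the moved bag have total weight at least $2b\ell+b$. If one of the $\ell+1$ repacked bags had size below $b$, then each of the others would have weight at most $2b$, either by~\eqref{eq:lpt} or because it has at most one job. The total weight would be below $2b\ell+b$, a contradiction.

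\smallskip\noindent
\emph{Step 2: there are at most $m^2$ iterations.}
When a machine loses a bag, its bags with at least two jobs have size at most $2b$ by~\eqref{eq:lpt}. By Step~1, it is never selected afterwards. So a machine selected for the $\ell$-th time has lost no bag and holds exactly $\ell$ bags, which gives $\ell\le m$.

\smallskip\noindent
\emph{Step 3: at the end, $b^*\le Rb$.}
This is clear if $b^*\le4b$. Otherwise the last iteration was undone. Suppose it selected machine $i$, holding $\ell$ bags of total size $W$. No other load increased in that iteration, and by Steps~1 and~2 machine $i$ had previously gained $\ell-1$ bags, each of size at most $b$. Therefore
\[
(1+\alpha)\,p(A_i)\le(1+\alpha)C\hat s_i<W+b\le p(A_i)+\ell b .
\]
This gives $p(A_i)<\ell b/\alpha$, and then $W<\lambda\ell b$. Some bag on machine $i$ thus has size below $\lambda b$, and~\eqref{eq:lpt} yields $b^*\le Rb$.

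\smallskip\noindent
\emph{Step 4: the bags have an assignment of makespan at most $R\cdot opt(\p,\s)$.}
Let $O_1,\dots,O_m$ be optimal for $\s$, and give machine $i$ capacity $R\,p(O_i)$. Bags of size above $Rb$ are single jobs, and we place them as the optimum does. Place the other bags in non-increasing order of size. When a bag of size $x\le Rb$ is next, the total free capacity is
\[
\sum_{B\text{ placed}}(R-1)\,p(B)+\sum_{B\text{ not placed}}R\,p(B)\ \ge\ mx,
\]
since each of the $m$ terms is at least $x$. So the bag fits on some machine.

\smallskip
Finally, the stopping rule ensures that \ipr's own assignment has makespan at most $(1+\alpha)(1+\delta)\,opt(\p,\spred)$ under $\spred$. This assignment and the one from Step~4 give the stated ratio exactly as in the proof of Theorem~\ref{thm:main}, and Step~2 gives the running time. \qed
\end{proof}

\end{document}
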